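# Counting Bisectors in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several estimators of the regression line for heavy tails select a bisector, a line through two sample points which splits the other points evenly. How many bisectors are there to select from? Suppose the explanatory variable is Pareto with tail index $\xi$, and the error is independent of it and has any continuous distribution. Then the expected number in a sample of even size $n$ lies between $n/2$ and $C\max(1,\xi)\,n$, where $C$ is an absolute constant. A linear bound also holds for every fixed design with distinct points, provided the errors are iid with a bounded density satisfying the Csörgő–Révész condition. Independence alone does not suffice. Any two continuous distributions may be contaminated, on bounded sets and by arbitrarily small amounts, so that the expected number is at least $c\,n\,2^{\sqrt{\log_2 n}}/(\log n)^{5/2}$. This disproves a linear bound stated in the literature for the halving lines of random points with independent coordinates.

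**Keywords:** bisector; Csörgő–Révész condition; halving line; $k$-set; Pareto distribution; product distribution; weighted balance

## 1. Introduction

Consider $n$ observations from the regression model

$$Y_i=b+aX_i+Y_i^*\qquad i=1,\dots,n \tag{1}$$

in which the errors $Y_i^*$ are independent of the explanatory variables $X_i$.

Balkema and Embrechts (2018) study this model for Student or Pareto errors when $X$ has a Pareto distribution with tail index $\xi$, so that $\mathbb P\{X>x\}=x^{-1/\xi}$ for $x\ge1$. Many of their estimators return a *bisector*: a line through two sample points with equally many points on either side. Least Absolute Deviation, Right Median and Hyperbolic Balance select the bisector by means of a weight sequence. Three other estimators minimize a trimmed loss over all bisectors. The authors note that bisectors abound, but do not count them.

Let $H_n$ denote the number of bisectors for even $n$. It is the number of candidates available to these estimators, and it is at least $n/2$. Is it of order $n$? The answer has two parts.

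- **One regular variable is enough.** Call a distribution regular if it has a bounded density which satisfies the condition of Csörgő and Révész (Definition 2). Pareto, Student and normal distributions are regular. For iid regular errors, $\mathbb EH_n=O(n)$ uniformly over all designs with distinct points. For iid regular explanatory variables, the same holds uniformly over all continuous error distributions. For Pareto $X$,
$$n/2\le \mathbb EH_n\le C\max(1,\xi)\,n. \tag{2}$$
- **Independence is not enough.** Start with any two continuous distributions, and alter each on a bounded set by an arbitrarily small amount in total variation. This may be done so that iid samples from the product of the new distributions satisfy
$$\mathbb EH_n\ge c\,n\,2^{\sqrt{\log_2 n}}\big/(\log n)^{5/2}\qquad n=2,4,6,\dots \tag{3}$$

In discrete geometry, bisectors are called halving lines. Their study goes back to Lovász (1971) and Erdős et al. (1973). For $n$ points in general position, Dey (1998) proved the upper bound $O(n^{4/3})$, and a recent preprint, OpenAI (2026), lowers the exponent by an unspecified amount. Tóth (2001) constructed sets with $ne^{c\sqrt{\log n}}$ halving lines, and Nivasch (2008) simplified and improved the construction.

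Random samples were first treated by Bárány and Steiger (1994). They obtain a linear bound for circularly symmetric distributions and for the uniform distribution on a convex body. They also construct a distribution for which the expected number is at least of order $n\log n$. Leroux and Rademacher (2023) prove $\mathbb EH_n=O(n^{5/4})$ for every distribution which vanishes on lines, and they record that Tóth's sets yield a distribution with $\mathbb EH_n\ge ne^{c\sqrt{\log n}}$. In these examples the coordinates are not required to be independent.

Independent coordinates, the case relevant to regression, are the subject of a manuscript by Clarkson (2004). It asserts that the expected number is $O(n)$ for product distributions in the plane. We take this statement from the account in Leroux and Rademacher (2023) and have not examined its proof. Inequality (3) shows that it is false, even for densities with bounded support, and even if the constant may depend on the distribution. Our first result shows that the assertion is correct when one marginal is regular, and extends it to fixed designs.

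Section 2 contains the definitions. The linear bound is proved in Section 3 and the counterexample is constructed in Section 4. These two sections may be read independently. Section 5 discusses what remains open, and the Appendix supplies a standard estimate.

## 2. Background

In all our samples, almost surely, the horizontal coordinates are distinct and no three points are collinear.

**Definition 1.** *A $k$-line is a line through two sample points which has exactly $k$ sample points strictly on one of its sides. The number of $k$-lines is $N_k$. For $n=2m$ the $(m-1)$-lines are the bisectors, and $H_n=N_{m-1}$.*

These numbers are invariant under affine bijections of the plane. Hence we take $a=b=0$ in (1). We may also interchange the two axes.

Let $n=2m$. For a slope $\gamma$, define the *lower half* $B(\gamma)$ to be the set of the $m$ points with the smallest residuals $Y_i-\gamma X_i$. It is well defined unless $\gamma$ is the slope of a bisector, and it is constant between such slopes. When $\gamma$ increases through the slope of a bisector, the left point on the bisector leaves $B(\gamma)$ and the right point enters. This exchange underlies both the Monotonicity Lemma of Balkema and Embrechts (2018) and the bound of Lovász (1971).

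For $\gamma\to-\infty$ the lower half consists of the $m$ leftmost points, and for $\gamma\to\infty$ of the $m$ rightmost points. So $H_n\ge n/2$, and $2H_n/n$ is the average number of times a point changes sides.

**Definition 2.** *Let $L\ge1$. A distribution function (df) $G$ belongs to $\mathcal C(L)$ if it has a bounded density $g$ which is positive and continuously differentiable on an open interval $I$ and vanishes outside $I$, and if the local scale*
$$\sigma=G(1-G)/g$$
*satisfies $|\sigma'|\le L$ on $I$. A df is regular if it belongs to $\mathcal C(L)$ for some $L$.*

We have $\sigma'=1-2G-G(1-G)g'/g^2$. Thus $\sigma'$ is bounded precisely when $G(1-G)|g'|/g^2$ is bounded. This is the condition introduced by Csörgő and Révész (1978) for the quantile process. The class $\mathcal C(L)$ is closed under shifts, scaling and reflection.

**Table 1.** Some regular distributions.

| Distribution | $\sigma(x)$ | $L$ |
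|---|---|---|
| Pareto, tail index $\xi$ | $\xi(x-x^{1-1/\xi})$ | $\max(1,\xi)$ |
| Exponential | $1-e^{-x}$ | $1$ |
| Uniform on $(0,1)$ | $x(1-x)$ | $1$ |
| Logistic | $1$ | $1$ |

The Student distribution with $1/\eta$ degrees of freedom is also regular, since $\sigma'$ is continuous with limits $\pm\eta$ at $\pm\infty$. The same holds for the normal distribution, with $\eta=0$.

## 3. One Regular Variable

Throughout this section $x_1,\dots,x_n$ are distinct reals, $n\ge2$, and $G\in\mathcal C(L)$.

Picture a copy of the error distribution on each vertical line $x=x_i$. Turn a line in such a way that the total mass below it remains constant. The mass which crosses the line is a continuous analogue of the number of exchanges in Section 2. Crossings far from the centre of rotation reduce an entropy, and this limits their total. Crossings close to the centre will be compared with crossings at a later time.

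On $I$ put $v=G(1-G)$ and $s=\log(G/(1-G))$, and set $v=0$ outside $I$. The function $s$ maps $I$ onto $\mathbb R$, with $s'=1/\sigma$. Hence $d\log\sigma/ds=\sigma'$ and $d\log v/ds=1-2G$, and both are bounded by $L$ in absolute value. Since $g=v/\sigma$, any two points $y,y'\in I$ with $\rho=|s(y)-s(y')|$ satisfy

$$v(y')\ge e^{-L\rho}v(y),\qquad g(y')\ge e^{-2L\rho}g(y),\qquad |y-y'|\le\sigma(y)\,\frac{e^{L\rho}-1}{L}. \tag{4}$$

### 3.1. The Pivot

For a line $y=\beta+e^tx$ write $y_i=\beta+e^tx_i$, $g_i=g(y_i)$ and $v_i=v(y_i)$. If $y_i\in I$, write $s_i=s(y_i)$. The *level* of the line is
$$\lambda=\sum G(y_i).$$
If $\lambda$ is not an integer, then some $y_i$ lies in $I$, and so does the weighted mean
$$\bar y=\sum g_iy_i\Big/\sum g_i .$$
The point of the line at height $\bar y$ is its *pivot*. Put $\bar s=s(\bar y)$.

**Lemma 1.** *Let $\lambda\in(0,n)$ not be an integer. For each $t$ there is exactly one line with slope $e^t$ and level $\lambda$. Its heights $y_i(t)$ are locally Lipschitz, and for almost every $t$*
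$$\dot y_i=y_i-\bar y,\qquad \frac{d}{dt}G(y_i)=g_i\,(y_i-\bar y).$$

**Proof.** The level is continuous and non-decreasing in $\beta$, with limits $0$ and $n$. It increases strictly wherever it is not an integer. This gives existence and uniqueness.

Two lines of level $\lambda$ meet over $[\min x_i,\max x_i]$, since otherwise one of them would have a strictly larger level. Hence $\beta$ is a Lipschitz function of the slope, and $\dot y_i=y_i-(\beta-\dot\beta)$ almost everywhere.

The df $G$ is Lipschitz, and it is continuously differentiable off the endpoints of $I$. On the set of times at which $y_i$ equals an endpoint, $\dot y_i$ vanishes almost everywhere. So the chain rule $dG(y_i)/dt=g_i\dot y_i$ holds almost everywhere. As the level is constant, $\sum g_i\dot y_i=0$, which gives $\beta-\dot\beta=\bar y$. □

Fix such a level $\lambda$ until the end of Section 3.3. Mass crosses the line at the rate
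$$S(t)=\sum S_i(t),\qquad S_i=g_i\,|y_i-\bar y|.$$

### 3.2. The Entropy Lemma

Let $h(u)=-u\log u-(1-u)\log(1-u)$, and define
$$\Phi(t)=\sum h(G(y_i)),\qquad \Gamma(t)=\sum\Gamma_i(t),\qquad \Gamma_i=g_i\,(y_i-\bar y)(s_i-\bar s).$$
Here $\Gamma_i=0$ if $y_i\notin I$. Each $\Gamma_i$ is non-negative because $s$ is increasing.

**Lemma 2.** *For every $t$ we have $\int_t^\infty\Gamma\le\Phi(t)$.*

**Proof.** Let $[\,\cdot\,]_K$ denote truncation to $[-K,K]$, and set
$$h_K(u)=-\int_0^u\Big[\log\frac z{1-z}\Big]_K\,dz .$$
This function is continuously differentiable on $[0,1]$ and symmetric about $1/2$, and $0\le h_K\le h$. Lemma 1 and the identity $\sum g_i(y_i-\bar y)=0$ give, almost everywhere,
$$-\frac d{dt}\sum h_K(G(y_i))=\sum_{y_i\in I} g_i\,(y_i-\bar y)\big([s_i]_K-[\bar s]_K\big).$$
The right side is non-negative, and its integral over $(t,\infty)$ is at most $\Phi(t)$. Let $K\to\infty$ and apply Fatou's lemma. □

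### 3.3. The Mass Which Crosses the Line

Close to the pivot, $\Gamma_i$ is quadratic in the distance whereas $S_i$ is linear. So there is no pointwise bound of $S$ by a multiple of $\Gamma$. The bound does hold after integration.

**Proposition 1.** *For every $t$ we have $\int_t^\infty S\le300\,L\,\Phi(t)$.*

**Proof.** We first show that
$$S(t)\le 2L\,\Gamma(t)+48L\int_t^{t+4}\Gamma+\tfrac13\,S(t+4). \tag{5}$$
Only indices with $y_i(t)\in I$ contribute to $S(t)$. For these, the definition of $\Gamma_i$ and (4) give
$$S_i\le L\,\Gamma_i\quad\text{if }|s_i-\bar s|\ge1/L,\qquad\quad S_i\le (e-1)\,v_i/L\quad\text{otherwise}. \tag{6}$$
Call such an index *steady* if $y_i(u)\in I$ and $|s_i(u)-s_i(t)|\le1/L$ for all $u\in[t,t+4]$. Let $S'$ be the part of $S(t)$ due to the indices which are not steady.

Suppose $i$ is not steady. Since $|s|$ tends to infinity at the ends of $I$, there is a first time $t'\le t+4$ at which $|s_i(t')-s_i(t)|=1/L$, and $y_i$ stays in $I$ on $[t,t']$. On this interval put
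$$z=L\,|\dot s_i|=L\,|y_i-\bar y|/\sigma(y_i).$$
By (4) we have $L|s_i-\bar s|\ge\log(1+z)$ and $v_i\ge v_i(t)/e$. Hence, almost everywhere on $[t,t']$,
$$\Gamma_i=v_i\,|\dot s_i|\,|s_i-\bar s|\ge\frac{v_i(t)}{eL^2}\,z\log(1+z).$$
The function $z\log(1+z)$ is convex and increasing, $\int_t^{t'}z\ge1$, and $t'-t\le4$. By Jensen's inequality,
$$\int_t^{t'}z\log(1+z)\ge\log(5/4)>1/5.$$
Since $5e(e-1)<24$, it follows that $(e-1)v_i(t)/L\le24L\int_t^{t+4}\Gamma_i$. Together with (6) this yields
$$S'\le L\,\Gamma(t)+24L\int_t^{t+4}\Gamma. \tag{7}$$

Now let $\sum^\circ$ denote summation over the steady indices at time $t$. The terms $g_i(y_i-\bar y)$ sum to zero over all indices, so $|\sum^\circ g_i(y_i-\bar y)|\le S'$. For any real $c$ this gives $|c-\bar y|\sum^\circ g_i\le\sum^\circ g_i|y_i-c|+S'$, and therefore
$$S(t)\le2S'+2\,{\sum}^\circ g_i\,|y_i-c|.$$
Choose for $c$ the height of the line at time $t$ over the horizontal position of the pivot at time $t+4$. The slopes of the two lines differ by a factor $e^4$, so
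$$|y_i(t)-c|=e^{-4}\,|y_i(t+4)-\bar y(t+4)|.$$
For steady indices, $g_i(t)\le e^2g_i(t+4)$ by (4). Thus $S(t)\le2S'+2e^{-2}S(t+4)$. With (7) this proves (5).

It remains to integrate. By (6), $S\le L\Gamma+n$. Hence $J=\int_t^TS$ is finite for every $T>t$, and $\int_T^{T+4}S\le L\Phi(t)+4n$ by Lemma 2. Integration of (5) over $(t,T)$ gives
$$J\le194L\,\Phi(t)+\tfrac13\big(J+L\Phi(t)+4n\big).$$
So $\int_t^\infty S$ is finite. We may now integrate (5) over $(t,\infty)$, and obtain $\frac23\int_t^\infty S\le194L\,\Phi(t)$. □

### 3.4. The Linear Bound

We return to the sample by integrating over the line through two sample points, as in Bárány and Steiger (1994). To our recollection, the shape of the bound below is the one proposed in Clarkson (2004) for product distributions.

**Theorem 1.** *There is an absolute constant $C$ with the following property. In (1), let the explanatory variables be distinct fixed reals, and let the errors be iid with a df in $\mathcal C(L)$. Then*
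$$\mathbb EN_k\le C\,L\,(k+1)\log\frac{en}{k+1}\qquad 0\le k\le n-2. \tag{8}$$
*In particular, $\mathbb EH_n\le CLn$ for even $n$.*

**Proof.** Almost surely no $k$-line is horizontal. By reflection in the axes it suffices to bound the expected number $E$ of lines through two sample points which have positive slope and exactly $k$ points below them. The constants $C_1,C_2$ below are absolute.

In the coordinates $(\beta,t)$, the line through the sample points $i$ and $j$ has density $e^t|x_i-x_j|g_ig_j=|y_i-y_j|g_ig_j$. Given this line, the number of points below it is a sum of $n-2$ independent indicators. Put $V=\sum v_l$, the sum over all $n$ indices. The mean of the sum of indicators is within $2$ of $\lambda$, and its variance lies in $[V-1/2,V]$. By Lemma A1, it equals $k$ with probability at most
$$P=\frac{C_1}{\sqrt{1+V}}\exp\Big(-\frac{|k-\lambda|}{\sqrt{1+V}}\Big).$$
The triangle inequality gives $\sum_{i<j}|y_i-y_j|g_ig_j\le S\sum g_l$. For fixed $t$ we have $d\lambda=(\sum g_l)\,d\beta$. Hence
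$$E\le\int_0^n\!\!\int_{-\infty}^\infty P\,S\,dt\,d\lambda. \tag{9}$$

Next we bound the entropy in terms of $V$. The function $\psi(z)=z\log(en/z)$ is increasing on $(0,n]$. Put $u_i=\min(G(y_i),1-G(y_i))\le2v_i$. The inequality $h(u)\le u\log(e/u)$ and concavity give
$$\Phi\le\psi\Big(\sum u_i\Big)\le\psi(2V)\le4\psi(V/2).$$

For a non-integer level $\lambda$ and $j\ge0$, let $T_j$ be the set of times at which $2^j\le1+V<2^{j+1}$. Since $V\le\min(\lambda,n/4)$, this set is empty unless $\lambda\ge2^j-1$ and $2^j\le n$. On $T_j$ we have $\Phi\le4\psi(2^j)$. Apply Proposition 1 at points of $T_j$ which approach its infimum. We find
$$\int_{T_j}S\le1200\,L\,\psi(2^j).$$
Thus (9) gives
$$E\le C_2L\sum_{2^j\le n}\psi(2^j)J_j,\qquad J_j=\int_{2^j-1}^\infty2^{-j/2}\exp\big(-|k-\lambda|\,2^{-(j+1)/2}\big)\,d\lambda .$$

Write $\kappa=k+1$. For $2^j<2\kappa$ use $J_j\le3$ and
$$\psi(2^j)=2^j\log(en/\kappa)+2^j\log(\kappa/2^j).$$
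The sum of these terms is at most a constant times $\psi(\kappa)$. For $2^j\ge2\kappa$ we have $\lambda-k\ge2^{j-1}$ throughout the range of integration, so $J_j\le\sqrt2\exp(-2^{(j-3)/2})$. Moreover $\psi(2^j)\le2^j\psi(\kappa)$. These terms also sum to at most a constant times $\psi(\kappa)$. This proves (8). Finally, $\psi(n/2)\le n$. □

**Corollary 1.** *Let the $X_i$ be iid with a df in $\mathcal C(L)$. Let the error vector be independent of $(X_1,\dots,X_n)$ and have distinct components almost surely. Then (8) holds. In particular, (2) holds for Pareto $X$ and iid errors with any continuous df.*

**Proof.** Condition on the errors and interchange the axes. □

In the corollary, the errors need be neither identically distributed nor independent of each other.

## 4. Two Irregular Variables

The points $(\theta^u,\theta^v)$, with $u$ and $v$ integers, form a Cartesian product. They also fall into groups on the rays $y=\theta^cx$. A small perturbation of the horizontal coordinates will place a thin copy of one and the same configuration on many of these rays at once. We choose a configuration with many bisectors. An approximate mirror image in the third quadrant will ensure that a line which halves one of the copies halves the whole distribution.

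Thin copies of a configuration are a familiar device; see Erdős et al. (1973) and Kovács and Tóth (2017). The new feature is that the copies fit into a product distribution.

### 4.1. The Exchange Lemma

**Definition 3.** *A test consists of a Borel set $A$ and two lines $\ell^-,\ell^+$ with finite slopes $\gamma^-<\gamma^+$, such that $A$ lies strictly below $\ell^-$ and strictly above $\ell^+$. A family of tests is separated if any two of them either have disjoint sets, or have the same set and disjoint intervals $[\gamma^-,\gamma^+]$.*

**Lemma 3.** *Let $\pi$ be a probability distribution on the plane which vanishes on lines, and let $\mu>0$. Suppose there is a separated family of $M$ tests in which every set has mass at least $\mu$, and the mass below every line is within $\mu/4$ of $1/2$. Then iid samples of even size $n\ge16/\mu^2$ satisfy $\mathbb EH_n\ge M\mu n/8$.*

**Proof.** Fix a test. Let $Z$ be the number of sample points in $A$, and let $n/2+D^\pm$ be the number below $\ell^\pm$. Then $\mathbb E|D^\pm|\le n\mu/4+\sqrt n/2$.

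Almost surely the lower half $B(\gamma^\pm)$ is well defined, and it differs from the set of sample points below $\ell^\pm$ in $|D^\pm|$ points. So $B(\gamma^-)$ contains at least $Z-|D^-|$ points of $A$, and $B(\gamma^+)$ contains at most $|D^+|$.

Each bisector removes one point from the lower half. Hence at least $Z-|D^-|-|D^+|$ bisectors have their slope in $(\gamma^-,\gamma^+)$ and pass through a sample point in $A$. The expectation of this lower bound is at least $n\mu/2-\sqrt n\ge n\mu/4$.

As the family is separated, a bisector is counted by at most two tests, one for each of its sample points. Sum over the tests. □

### 4.2. A Configuration on Prescribed Columns

The next lemma adapts the construction of Tóth (2001) and Nivasch (2008). We need the points to lie on vertical lines whose positions are given in advance, and therefore include a proof.

**Lemma 4.** *Let $r\ge1$, $R=2^r$ and $x_0<\dots<x_R$. Put $A_r=2^{r(r-1)/2}$. There exist a set $Q$ of at most $2(r+2)A_r$ points on the vertical lines $x=x_u$, and $2^rA_r$ non-vertical lines, each of which contains exactly two points of $Q$ and has equally many points of $Q$ on either side.*

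**Proof.** We call the line $x=x_u$ column $u$. It is *active* at stage $i$ if $2^{r-i}$ divides $u$. For $i=0,\dots,r$ we construct a set $P_i$ on the active columns, and a family $\mathcal L_i$ of lines, with three properties.

(a) Each line of $\mathcal L_i$ contains exactly two points of $P_i$, and these lie on consecutive active columns. The points where the segment between them meets inactive columns are called the *marks* of the line.

(b) Each line of $\mathcal L_i$ has the same number $K_i$ of points of $P_i$ below it.

(c) If $i<r$ and $\ell,\ell'\in\mathcal L_i$ are distinct, then all marks of $\ell'$ lie strictly on one side of $\ell$. The number $E_i$ of lines whose marks lie below $\ell$ does not depend on $\ell$.

For $P_0$ take one point on column $0$ and one on column $R$. The family $\mathcal L_0$ consists of the line through them.

Suppose stage $i<r$ is complete. Put $d=2^i$, and let $D$ be the set of $d$ reals with unit spacing which is symmetric about zero. For consecutive active columns $u<u'$ write $w=(u+u')/2$. Working from left to right, choose positive numbers $h_u$ for the active columns such that
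$$\frac{h_u}{x_w-x_u}=\frac{h_{u'}}{x_{u'}-x_w}=:\theta_w$$
for every such pair. Define $\zeta_w$ by $\zeta_w/h_u+\zeta_w/h_{u'}=-1/2$. For small $\varepsilon>0$, form $P_{i+1}$ as follows.

- Replace each point $q\in P_i$ on column $u$ by the cluster of $d$ points $q+(0,\varepsilon h_uz)$, $z\in D$.
- For each line $\ell\in\mathcal L_i$, with points on the columns $u<u'$, add one new point: the mark of $\ell$ on column $w$, shifted vertically by $\varepsilon\zeta_w$.

Consider the line through this new point whose slope exceeds that of $\ell$ by $\varepsilon\theta_w\alpha$. It meets the left cluster of $\ell$ if and only if $\alpha\in D+\zeta_w/h_u$. It meets the right cluster if and only if $\alpha\in D-\zeta_w/h_{u'}$. By the choice of $\zeta_w$, these two sets of values interlace.

We obtain $2d$ lines, the *children* of $\ell$. Number them $\ell_1,\dots,\ell_{2d}$ by increasing slope. The odd children meet the left cluster and the even children meet the right cluster. Let $\mathcal L_{i+1}$ consist of the children of all lines in $\mathcal L_i$.

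For $j'\ne j$, the segment of $\ell_{j'}$ from the new point (excluded) to its cluster point lies strictly on one side of $\ell_j$. It lies below precisely when $j'$ is odd and $j'>j$, or $j'$ is even and $j'<j$. For every $j$ there are exactly $d-1$ such indices. Thus $d-1$ points of the two clusters lie below $\ell_j$. If $i+1<r$, so do the marks of exactly $d-1$ other children of $\ell$.

All remaining comparisons follow by continuity. For $\varepsilon\to0$, children tend to their parent and clusters tend to the points which they replace. New points and marks of children tend to marks of the parent. The strict inequalities in (a) and (c) therefore persist for small $\varepsilon$. So the three properties hold at stage $i+1$, with
$$K_{i+1}=dK_i+E_i+d-1,\qquad E_{i+1}=2dE_i+d-1 .$$

The sizes satisfy $|\mathcal L_{i+1}|=2d\,|\mathcal L_i|$ and $|P_{i+1}|=d\,|P_i|+|\mathcal L_i|$. By induction, $|\mathcal L_i|=2^iA_i$ and $|P_i|=(i+2)A_i$.

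By (a) and (b), the difference between the numbers of points of $P_r$ above and below a line of $\mathcal L_r$ is the same for all these lines. Cancel it by adding at most $|P_r|$ points on column $0$, far above or far below all the lines. The resulting set is $Q$. □

Turn each of these lines slightly in both directions about the midpoint of its two points. This gives lines $\ell^-$ and $\ell^+$ which avoid $Q$ and have half of $Q$ on either side. Together with the left one of the two points, they form a test. Lines with the same left point have different slopes. So for sufficiently small turns we obtain a separated family of $2^rA_r$ tests, which we call the tests of $Q$.

### 4.3. From a Configuration to a Product

We use the same symbol for a df and its distribution. A line *halves* a distribution if each of its open half planes has mass $1/2$.

**Proposition 2.** *Let $r\ge1$ and $0<\tau\le1/4$. There exist dfs $F_r$ and $G_r$ with densities, and a separated family of $M_r$ tests, with the following properties.*

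*(i) Both distributions give mass $1/2$ to the positive half line. Under $F_r\times G_r$, both $-\log|x|$ and $\log|y|$ lie in $[0.9\tau,1.1\tau]$ almost surely.*

*(ii) Each test line $y=\beta+\gamma x$ halves $F_r\times G_r$, and satisfies $1.9\tau\le\log\gamma\le2.1\tau$ and $|\beta|\le\tau/10$.*

*(iii) Each test set has mass $\mu_r$, where*
$$M_r\mu_r\ge\frac{2^r}{16(r+2)},\qquad \mu_r\ge\mu_r^*:=\frac{2^{-r(r+1)/2}}{24(r+2)} .$$

**Proof.** Put $R=2^r$ and $\delta=\tau/(40R)$. For real indices define
$$x_u=e^{-\tau+\delta u},\qquad y_v=e^{\tau+\delta v},\qquad \gamma_c=e^{2\tau+\delta c}.$$
Then $y_{u+c}=\gamma_cx_u$. Let $Q$ be the set of Lemma 4 for the columns $x_0,\dots,x_R$.

Let $(x_U,Z)$ be uniformly distributed on $Q$, let $V$ be uniform on $\{0,\dots,2R\}$, and let $O$ be a fair sign, all independent. For small $\varepsilon>0$, use two further independent fair coins to choose
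$$X=x_U-\varepsilon Z\quad\text{or}\quad-x_U,\qquad\qquad Y=y_V\quad\text{or}\quad-y_{V+O/2}.$$
The variables $X$ and $Y$ are independent. For small $\varepsilon$, the numbers $x_u-\varepsilon z$ with $(x_u,z)\in Q$ are positive and distinct. Each atom of $(X,Y)$ in the first quadrant then has mass
$$\mu_r=\frac1{4\,|Q|\,(2R+1)}.$$

Fix $c\in\{0,\dots,R\}$. The linear bijection
$$T_c(x,z)=(x-\varepsilon z,\ \gamma_cx)$$
maps $Q$ onto the set of atoms in the first quadrant with $V-U=c$. It maps the line $z=\beta'+\gamma'x$ onto the line
$$y=\gamma_c\,\frac{x+\varepsilon\beta'}{1-\varepsilon\gamma'}.$$
For small $\varepsilon$, it preserves the order of the slopes of the test lines of $Q$, and it preserves the upper and lower sides of these lines. Hence the images of the tests of $Q$, for $c=0,\dots,R$, form a separated family of $M_r=(R+1)2^rA_r$ tests. The bounds in (iii) follow from $|Q|\le2(r+2)A_r$.

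Let $\ell$ be the image under $T_c$ of a test line of $Q$. It has half of $T_cQ$ on either side. For $\varepsilon\to0$ it tends to the line $y=\gamma_cx$, and all atoms outside $T_cQ$ stay away from that line. So for small $\varepsilon$ the mass below $\ell$ is as follows.

- In the first quadrant it is $\frac14\big(\mathbb P\{V-U<c\}+\frac12\mathbb P\{V-U=c\}\big)$.
- In the third quadrant, an atom lies below $\ell$ if and only if $V+O/2>U+c$. The mass is $\frac14\big(\mathbb P\{V-U>c\}+\frac12\mathbb P\{V-U=c\}\big)$.
- In the second quadrant it is $0$, and in the fourth it is $\frac14$.

The total is $1/2$, and no atom lies on $\ell$. For small $\varepsilon$, the numerical bounds in (i) and (ii) hold with strict inequality.

Finally, add to $X$ and $Y$ independent variables which are uniform on a very short interval around zero. The atoms become disjoint squares which meet no test line. Take these squares in place of the atoms as test sets, and let $F_r$ and $G_r$ be the resulting dfs. □

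### 4.4. Contamination

Proposition 2 gives a different product for each $r$. We now combine these products in a single pair of distributions, which works for all sample sizes and has prescribed tails.

**Theorem 2.** *Let $F$ and $G$ be continuous dfs and let $0<p\le1$. There exist dfs $\tilde F$ and $\tilde G$, with densities and bounded supports, with the following property. If the $X_i$ are iid with df $(1-p)F+p\tilde F$, and the errors are iid with df $(1-p)G+p\tilde G$ and independent of the $X_i$, then*
$$\mathbb EH_n\ge c\,n\,\frac{2^{\sqrt{\log_2n}}}{(\log n)^{5/2}}\qquad n=2,4,6,\dots$$
*The constant $c>0$ depends only on $p$. The support of $\tilde F$ may be placed in any given open interval.*

**Proof.** After an affine change of the horizontal coordinate, the given interval contains $[-1,1]$. Let $0<\tau_1\le1/4$ and $0<\tau_{r+1}\le\tau_r/4$. A further restriction on this sequence follows below. Take $F_r$ and $G_r$ from Proposition 2 with $\tau=\tau_r$, and set
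$$\tilde F=\sum_{r\ge1} w_rF_r,\qquad \hat G=\sum_{r\ge1} w_rG_r,\qquad w_r=\frac1{r(r+1)} .$$
Both distributions have densities and live on $[-2,2]$, and $1/2\le|x|\le1$ under $\tilde F$.

We claim that each test line $y=\beta+\gamma x$ with index $r$ halves $\tilde F\times\hat G$. It halves $F_r\times G_r$. Consider any other pair $(i,j)$. Under $F_i\times G_j$, the variable $\log|y/x|$ lies between $0.9(\tau_i+\tau_j)$ and $1.1(\tau_i+\tau_j)$. There are two cases.

- If $\min(i,j)<r$, then $\log|y/x|\ge3.6\tau_r$. Hence $|y|-\gamma|x|\ge\frac34\tau_r>|\beta|$, and the side of the line on which $(x,y)$ lies is determined by the sign of $y$.
- Otherwise $\tau_i+\tau_j\le\frac54\tau_r$, so $\log|y/x|\le1.4\tau_r$. Hence $\gamma|x|-|y|\ge\frac14\tau_r>|\beta|$, and the side is determined by the sign of $x$.

In both cases the line halves $F_i\times G_j$. This proves the claim.

We shall take $\tilde G(y)=\hat G(y-t)$ for a suitable shift $t$. The distribution $\pi$ of $(X,Y^*-t)$ is then the sum of $p^2\,\tilde F\times\hat G$ and a remainder of mass $1-p^2$. For $\gamma>0$, the mass of the remainder below the line $y=\beta+\gamma x$ is
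$$\begin{aligned}m_t(\beta,\gamma)={}&(1-p)^2\int G(t+\beta+\gamma x)\,dF(x)+p(1-p)\int G(t+\beta+\gamma x)\,d\tilde F(x)\\&+p(1-p)\int\Big(1-F\Big(\frac{y-\beta}\gamma\Big)\Big)\,d\hat G(y).\end{aligned}$$
The dfs $F$ and $G$ are uniformly continuous. Using dominated convergence in the first integral, we find a function $\omega$, with $\omega(\tau)\to0$ for $\tau\to0$, such that
$$|m_t(\beta,\gamma)-m_t(0,1)|\le\omega(\tau)\qquad\text{for }|\beta|\le\tau,\ |\log\gamma|\le3\tau .$$
One function $\omega$ serves for all $t$ and for all distributions $\tilde F$ and $\hat G$ on $[-2,2]$. So we may choose the sequence $(\tau_r)$ at the outset to satisfy
$$\omega(\tau_r)\le p^2w_r^2\mu_r^*/4 .$$

Now choose $t$ such that $m_t(0,1)=(1-p^2)/2$. For $p=1$ any $t$ will do. For $p<1$ the function $t\mapsto m_t(0,1)$ is continuous. Its limit at $-\infty$ is at most $p(1-p)$, and its limit at $+\infty$ is at least $1-p$. The required value lies strictly between these two numbers.

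Put $\mu=p^2w_r^2\mu_r$. The test sets with index $r$ have $\pi$-mass at least $\mu$, and the $\pi$-mass below their lines is within $\mu/4$ of $1/2$. Both marginals are continuous, so $\pi$ vanishes on lines. Lemma 3 and Proposition 2 give
$$\mathbb EH_n\ge\frac{p^2\,2^r}{128\,r^2(r+1)^2(r+2)}\;n\qquad\text{for even }n\ge16/\mu^2 .$$

By (iii), $\log_2(16/\mu^2)\le(r+K)^2$ for all $r\ge1$, where $K$ is an integer which depends only on $p$. Take $r=\lfloor\sqrt{\log_2n}\rfloor-K$ whenever this is positive. This gives the bound in the theorem. For the finitely many remaining values of $n$, use $H_n\ge n/2$ and decrease $c$. □

**Example 1.** *Let $X$ be Pareto with $\xi=1$ and let the error be Cauchy. Apply Theorem 2 with $p=10^{-6}$ and with $\tilde F$ supported in $(1,2)$. If only $X$ is contaminated, then $\mathbb EH_n/n$ is bounded, by Theorem 1. If only the error is contaminated, it is bounded by Corollary 1. If both are contaminated, it grows faster than any power of $\log n$. In all three cases both tail indices equal one.*

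## 5. Conclusions

In the model of Balkema and Embrechts, the expected number of bisectors is of order $n$, whatever the continuous error distribution. An estimator which inspects every bisector has on average $O(n)$ candidates among the $\binom n2$ lines through two sample points. The constant is uniform over the range of tail indices which they consider.

The tail indices alone do not determine the order of $\mathbb EH_n$. By Theorem 2, any tails are compatible with superlinear growth. Regularity of one of the two variables rules it out.

We leave three matters open.

(1) *The dependence on $L$.* The factor $L$ in Theorem 1 cannot be replaced by a constant. Finite mixtures of logistic distributions with a common scale are regular, and they approximate any density in total variation. For fixed $n$, the expectation $\mathbb EH_n$ is continuous in that distance. So a bound free of $L$ would contradict Theorem 2. We do not know the correct growth in $L$, nor whether the factor $\max(1,\xi)$ is needed in (2).

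(2) *The worst product distribution.* Theorem 2 gives a lower bound of the same form as Tóth's bound for arbitrary point sets. We have not determined the largest possible order of $\mathbb EH_n$ for independent coordinates.

(3) *Moderate sample sizes.* Our constants have not been optimized. They give no useful numerical information for a sample of a hundred points.

## Appendix A. A Local Bound for Sums of Indicators

The following estimate is standard. We include its short proof.

**Lemma A1.** *There is an absolute constant $C_0$ such that any finite sum $W$ of independent indicators, with mean $m$ and variance $w$, satisfies*
$$\mathbb P\{W=k\}\le\frac{C_0}{\sqrt{1+w}}\exp\Big(-\frac{|k-m|}{\sqrt{1+w}}\Big).$$

**Proof.** The characteristic function satisfies $|\mathbb Ee^{iuW}|\le e^{-w(1-\cos u)}$. By Fourier inversion, all point probabilities of $W$ are bounded by an absolute constant times $(1+w)^{-1/2}$.

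Let $|\theta|\le1$, and tilt the probability measure by $e^{\theta W}$. Under the tilted measure $\mathbb P_\theta$ the indicators remain independent, and the variance of $W$ is at least $w/e$. So the same bound, with a larger constant, holds for $\mathbb P_\theta\{W=k\}$. Now
$$\mathbb P\{W=k\}=\mathbb Ee^{\theta(W-m)}\;e^{-\theta(k-m)}\;\mathbb P_\theta\{W=k\}.$$
The first factor is at most $e^{\theta^2w}$, because $e^z\le1+z+z^2$ for $|z|\le1$. Take $\theta=\pm(1+w)^{-1/2}$, with the sign of $k-m$. □
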